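# Recovery and Permanent Loss of Gibbsianness under Interacting Mean-Field Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs measure evolved by a stochastic dynamics can lose the Gibbs property and later regain it. The large-time behaviour is understood mainly for independent or weakly interacting dynamics and for mean-field models with a scalar order parameter. We treat mean-field spins on a compact manifold, evolved by a Langevin dynamics with an arbitrary smooth pair interaction. Away from degenerate cases, we prove that every initial state with a single phase is Gibbs at all large times if and only if the dynamics has exactly one stationary state. For such dynamics, phase coexistence in the initial state destroys the Gibbs property permanently. For the O(d) model prepared in a nonzero field, recovery holds above the critical temperature of the dynamics and fails below it, even when the spins are initially independent. The proof applies a turnpike argument, developed for trained Transformers, in both directions of time.

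## 1 Introduction

A spin system prepared in equilibrium at one temperature and evolved at another need not remain Gibbsian. The conditional law of one spin can become a discontinuous function of the others. This was discovered by van Enter, Fernández, den Hollander and Redig (2002). Under independent spin flips, the low-temperature Ising model loses the Gibbs property permanently in zero field, but has it at large times in a nonzero field. The outcome thus reflects whether the *initial* Hamiltonian has a phase transition. Their treatment of interacting dynamics is perturbative. They left low-temperature dynamics as an open problem, expecting that the dynamics itself could then cause a transition and that metastability would matter.

Mean-field models turn this into a variational question: given the empirical measure observed at time $T$, is its most likely history unique? This approach was developed by Külske and Le Ny (2007) and van Enter et al. (2010). For interacting dynamics it has been carried out when the order parameter is one real number (Ermolaev and Külske, 2010; Kraaij, Redig and van Zuijlen, 2021). Those phase-plane methods do not apply to rotators, whose evolving order parameter is a probability measure. The general question has remained:

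> **Q.** *For which interacting dynamics is the Gibbs property at large times decided by the phases of the initial Hamiltonian?*

We answer it for mean-field diffusions. Read backwards from the observation, a most likely history solves a control problem for a gradient flow, with a quadratic control cost and a terminal loss. Isobe, Inoue and Imaizumi (2026) study a problem of this form as a model of Transformer training. They show that a horizon-independent bound on the control cost forces the adjoint state to decay exponentially. When the dynamics has one stationary state, their method splits every most likely history into three stages:

- **Stage 1 (Forgetting the observation):** the history leaves the observed measure along an almost uncontrolled trajectory.
- **Stage 2 (Plateau):** it stays exponentially close to the stationary state.
- **Stage 3 (Return to a phase):** it climbs to a neighbourhood of a phase of the initial Hamiltonian.

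The Gibbs property requires exact uniqueness of the history, which this picture alone does not give. Our contributions are as follows.

1. Section 3.1 relates discontinuous conditional laws to multiple histories, for arbitrary smooth interactions.
2. Section 3.2 introduces a second adjoint state by time reversal and proves that the two adjoint states decay in opposite directions.
3. Section 3.3 combines the two estimates to prove uniqueness, and answers **Q**: the dynamics must have exactly one stationary state.

Section 4 derives a sharp threshold for the O(d) model.

**Notation.** $M$ is a compact connected Riemannian manifold without boundary, with normalized volume $\omega$. We write $\mathcal P$ for its probability measures with the narrow topology, and $\mathcal P^\infty$ for those with smooth positive density. Measures are identified with their densities, and $\|\cdot\|_1$ is the total variation norm. Relative entropy is $\mathrm{KL}$, and $\mathrm{Ent}=\mathrm{KL}(\cdot|\omega)$. The empirical measure of a configuration $y$ is $L_y$. We set $[w]=\|\nabla w\|_\infty$, so that $\operatorname{osc}w\le \operatorname{diam}(M)[w]$.

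## 2 Framework and problem setting

### 2.1 Modeling the spins by interacting diffusions

A *Hamiltonian* is a functional $G(\mu)=\Theta(\int \mathbf g\,d\mu^{\otimes k})$ with smooth $\mathbf g:M^k\to\mathbb R^p$ and $\Theta:\mathbb R^p\to\mathbb R$. Its linear derivatives $G'(\mu)(x)$ and $G''(\mu)(x,y)$ are smooth. In every $C^r$ norm they are bounded, narrowly continuous in $\mu$, and Lipschitz for $\|\cdot\|_1$.

Let $K\in C^\infty(M\times M)$ be symmetric and put $K\mu=\int K(\cdot,y)\,\mu(dy)$. The spins start from the law $Z_N^{-1}e^{-NG(L_x)}\omega^{\otimes N}(dx)$ and evolve by
$$dX^i_t=\nabla(KL_{X_t})(X^i_t)\,dt+\sqrt2\,dB^i_t,\qquad i=1,\dots,N,\tag{2.1}$$
with independent Brownian motions $B^i$ on $M$. The initial state and the dynamics have the free energies
$$F=\mathrm{Ent}+G,\qquad E=\mathrm{Ent}+U,\qquad U(\mu)=-\tfrac12\iint K\,d\mu\,d\mu .$$
We write $F'(\mu)=\log\mu+G'(\mu)$ and $E'(\mu)=\log\mu-K\mu$.

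A *phase* is a global minimizer of $F$, and $\mathcal Z\subset\mathcal P^\infty$ is the set of phases. A *stationary state* is a solution of $\mu\propto e^{K\mu}$. Every minimizer of $E$ is stationary. A global minimizer $z$ of $F$ is *nondegenerate* if, for some $c>0$,
$$\int\frac{\eta^2}{z}\,d\omega+\iint G''(z)(x,y)\eta(x)\eta(y)\,d\omega\,d\omega\ge c\|\eta\|_{L^2}^2\quad\text{whenever}\quad\int\eta\,d\omega=0 .$$
The same definition applies to $E$, with $U''=-K$.

Let $p_N$ be the density of $X_T$. For $y\in M^{N-1}$, let $\gamma_N(x|y)\propto p_N(x,y)$ be the conditional density of the first spin. We use the usual sequential definition (see den Hollander, Redig and van Zuijlen, 2015).

**Definition 2.1.** A measure $\nu\in\mathcal P$ is *good* at time $T$ if $\gamma_N(\cdot|y^N)$ converges narrowly to one limit $\gamma^T(\cdot|\nu)$ for all sequences with $L_{y^N}\to\nu$. Otherwise it is *bad*. The system is *Gibbs* at time $T$ if every $\nu\in\mathcal P$ is good.

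### 2.2 Optimal control formulation of conditioning

From now on, $t$ counts time backwards from the observation. A *control* is a vector field $u_t$, piecewise continuous in $t\in[0,T]$ with values in $C^\infty$. It generates a path through
$$\partial_t\mu=\Delta\mu-\operatorname{div}\big(\mu(\nabla K\mu+u)\big),\qquad\mu_0=\nu.\tag{2.2}$$
The solution with $u=0$ is written $S_t\nu$. With $\ell=G-U$, consider the problem
$$\text{minimize}\quad \ell(\mu_T)+\mathcal A[0,T],\qquad\text{where}\quad \mathcal A[s,t]=\frac14\int_s^t\!\!\int|u_r|^2\,d\mu_r\,dr.\tag{2.3}$$
A minimizing path is an *optimal history* of $\nu$. Its endpoint $\mu_T$ describes the spins at the moment of preparation.

## 3 Main mathematical results

The velocity in (2.2) is $u-\nabla E'(\mu)$. The reversed path therefore solves the same equation with the control $\hat u=2\nabla E'(\mu)-u$. Let $\hat{\mathcal A}$ be the action of $\hat u$. The chain rule gives
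$$\mathcal A[s,t]-\hat{\mathcal A}[s,t]=E(\mu_t)-E(\mu_s),\tag{3.1}$$
and, since $\ell=F-E$,
$$\ell(\mu_T)+\mathcal A[s,T]=F(\mu_T)+\hat{\mathcal A}[s,T]-E(\mu_s).\tag{3.2}$$
These identities hold for $s>0$, and also for $s=0$ if $\nu\in\mathcal P^\infty$. For such $\nu$, optimal histories are exactly the minimizers of
$$I=F(\mu_T)-\min F+\hat{\mathcal A}[0,T]\ \ge0.\tag{3.3}$$
In particular, for every phase $\alpha$, the path $t\mapsto S_{T-t}\alpha$ has $I=0$ and is an optimal history of $S_T\alpha$.

Full proofs of the following statements are in Appendix A.

### 3.1 Bad measures and multiple histories

**Proposition 3.1.** *Fix $T>0$.*

1. *Every $\nu\in\mathcal P$ has an optimal history. If it has only one, then $\nu$ is good.*
2. *If $\nu\in\mathcal P^\infty$ is good, then it has only one optimal history.*
3. *On the set of $\nu$ with a unique optimal history $\mu^\nu$, the map $(\nu,t)\mapsto\mu^\nu_t$ is narrowly continuous.*

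### 3.2 Adjoint analysis in both directions of time

Define
$$\mathcal B_\mu w(x)=\int\nabla_yK(x,y)\cdot\nabla w(y)\,\mu(dy),\qquad \mathcal L_\mu w=\Delta w+\nabla K\mu\cdot\nabla w+\mathcal B_\mu w .$$

**Lemma 3.2 (Two adjoint states).** *Every optimal history has adjoint states $\phi$ on $[0,T]$ and $\psi$ on $(0,T]$ such that $u=-2\nabla\phi$, $\hat u=-2\nabla\psi$, and*
$$-\partial_t\phi=\mathcal L_{\mu_t}\phi-|\nabla\phi|^2,\qquad \partial_t\psi=\mathcal L_{\mu_t}\psi-|\nabla\psi|^2,\tag{3.4}$$
$$\phi_t+\psi_t=-E'(\mu_t),\qquad\phi_T=\ell'(\mu_T),\qquad\psi_T=-F'(\mu_T).\tag{3.5}$$
*If the history is unique, then $\gamma^T(\cdot|\nu)\propto e^{K\nu-\phi_0}$.*

**Assumption 3.3 (Single well).** The dynamics has exactly one stationary state $\bar\mu$, and it is a nondegenerate minimizer of $E$.

This assumption requires neither small $K$ nor convex $E$.

**Proposition 3.4 (Two-sided decay).** *Under Assumption 3.3 there are $a=a(M,K)>0$ and $C=C(M,K,G)$ such that, for all $T\ge2$, every optimal history of every $\nu\in\mathcal P$ satisfies*
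$$[\phi_t]\le Ce^{-2a(T-t)}\quad(0\le t\le T),\qquad[\psi_t]\le Ce^{-2at}\quad(1\le t\le T),$$
$$\|\mu_t-\bar\mu\|_1\le C\big(e^{-2at}+e^{-2a(T-t)}\big)\quad(0\le t\le T).$$
*Moreover, $\inf_{\alpha\in\mathcal Z}\|\mu_T-\alpha\|_\infty\to0$ as $T\to\infty$, uniformly over all such histories.*

### 3.3 Gibbsianness at large times

**Theorem 3.5 (Single-well dynamics).** *Suppose Assumption 3.3 holds.*

1. *If $\mathcal Z$ consists of one nondegenerate phase, then the system is Gibbs for all sufficiently large $T$. Uniformly in $x\in M$ and $\nu\in\mathcal P$,*
$$\gamma^T(x|\nu)=\big(1+O(e^{-2aT})\big)\frac{e^{K\nu(x)}}{\int e^{K\nu}d\omega}.$$
2. *If $\mathcal Z$ is disconnected, or is a closed manifold of positive dimension, then the system is non-Gibbs for all sufficiently large $T$.*

Part 2 covers finitely many coexisting phases as well as broken continuous symmetry.

*Proof sketch of part 1.* Let two optimal histories of $\nu$ be at maximal distance $D$. By Proposition 3.4 and the stability of (3.4), their $\phi$'s differ by $O(De^{-a(T-t)})$ and their $\psi$'s by $O(De^{-at})$. Stage 1 is determined by $\nu$ and $\phi$. Stage 2 is determined by $\phi+\psi=-E'(\mu)$. Stage 3 is determined by $\psi$, because $F'$ is invertible near the phase. Each stage thus depends only on adjoint differences that are small during that stage, and this gives $D\le D/2$.

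Uniqueness of the stationary state is also necessary. Even an unstable second stationary state changes the answer.

**Theorem 3.6 (A second stationary state prevents recovery).** *Suppose $E$ has a nondegenerate global minimizer and the dynamics has another stationary state. Then there is a Hamiltonian $G$ with a single, nondegenerate phase for which the system is non-Gibbs at every $T\ge1$.*

Together, the two theorems answer **Q**.

**Corollary 3.7.** *Suppose $E$ has a nondegenerate global minimizer. The following are equivalent:*

- *The dynamics has exactly one stationary state.*
- *For every Hamiltonian with a single, nondegenerate phase, the system is Gibbs at all sufficiently large times.*

## 4 A sharp threshold in the O(d) model

The Hamiltonian in Theorem 3.6 is specially constructed. When the dynamics breaks a continuous symmetry, permanent loss occurs for the standard initial states too.

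Let $M=\mathbb S^{d-1}$ with $d\ge2$, and let $m(\mu)=\int x\,d\mu$. Take
$$K(x,y)=\beta\langle x,y\rangle,\qquad G(\mu)=-\tfrac{\beta_0}2|m(\mu)|^2-\langle h,m(\mu)\rangle,\qquad\beta,\beta_0\ge0 .$$
The critical inverse temperature of the dynamics is $\beta=d$.

**Theorem 4.1.** *Let $h\ne0$ and let $\beta_0\ge0$ be arbitrary.*

1. *If $\beta<d$, the system is Gibbs for all sufficiently large $T$.*
2. *If $\beta>d$, then for every sufficiently large $T$ some global minimizer of $E$ is bad. This holds, more generally, for every Hamiltonian with a single phase $\alpha$ such that $m(\alpha)\ne0$.*

For $\beta_0=0$ the initial law is a product measure, so the loss in part 2 is caused by the dynamics alone. The obstruction is topological. Every ordered state can be reached at vanishing cost by a slow rotation, and no such rotation can be chosen continuously over the whole sphere.

## 5 Related Work, Limitations, and Discussion

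**Relation to dynamical Gibbs–non-Gibbs transitions.** The closest works are Ermolaev and Külske (2010), on the zero-field Curie–Weiss model under Glauber dynamics at any temperature, and Kraaij, Redig and van Zuijlen (2021), who use one-dimensional Hamilton–Jacobi equations. In the former, high-temperature initial states stay Gibbs forever, which contrasts with Theorem 4.1(2).

Results with larger order parameters concern independent evolutions. They include continuous mean-field spins (Külske and Opoku, 2008), Kac interactions (Fernández, den Hollander and Martínez, 2014), and the Potts model (Külske and Meißner, 2021). Proposition 3.1 is the counterpart, for interacting diffusions, of the variational criteria in the first two of these papers. To our knowledge, no large-time criterion was known for interacting dynamics with an infinite-dimensional order parameter.

**Relation to turnpike theory and mean-field control.** We take from Isobe, Inoue and Imaizumi (2026, Theorem 3.9 and its proof) the following chain of ideas: the control budget bounds the time spent outside a well, the Hessian contracts the linearized flow at the remaining times, and the adjoint state decays. Lemma A.4(1) is a version of their chord argument. They do not address uniqueness of optimal paths, which is the main issue here.

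Time reversal and a pair of potentials appear in the mean-field Schrödinger problem of Backhoff, Conforti, Gentil and Léonard (2020). The fact that the initial state and costate determine a solution is known for mean-field games (Briani and Cardaliaguet, 2018). We prove the version we need by the logarithmic convexity method of Agmon and Nirenberg (1967).

**Limitations.** We settle **Q** for mean-field diffusions. The original lattice problem and jump dynamics are not covered. Neither are degenerate cases such as $\beta=d$. For dynamics with several stationary states, we do not classify all initial states that recover.

## 6 Conclusion

For mean-field diffusions with one nondegenerate stationary state, the phases of the initial Hamiltonian decide the Gibbs property at large times, whatever the strength of the interaction. A second stationary state breaks this rule. The proof rests on the decay of two adjoint states in opposite directions of time.

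## A Additional proofs

### A.1 Proof for Section 3.1

We first write $p_N$ as a mean-field partition function on path space. We then identify its minimizers with optimal histories and compute the conditional laws. In this subsection constants may depend on $T$, except in Lemma A.3.

#### A.1.1 Path-space representation

Let $\mathsf W_y$ be the law on $C([0,T];M)$ of the diffusion with generator $\Delta$ started at $y$, and let $\mathsf W_\nu=\int\mathsf W_y\,\nu(dy)$. For a path law $Q$ with marginals $Q_t$, set
$$\mathcal H(Q)=\tfrac12U(Q_0)+\int_0^T\mathcal V(Q_t)\,dt+(G-\tfrac12U)(Q_T),\qquad\mathcal V(\mu)=\int\big(\tfrac14|\nabla K\mu|^2+\tfrac12\Delta K\mu\big)d\mu .$$
The functional $\mathcal H$ is bounded and narrowly continuous, with bounded second derivative. Its first derivative is
$$\mathcal H'(Q)(x_\cdot)=-\tfrac12KQ_0(x_0)+\int_0^T\mathcal V'(Q_t)(x_t)\,dt+\big(G'(Q_T)+\tfrac12KQ_T\big)(x_T),$$
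which is continuous in $Q$ for the supremum norm.

The generator of (2.1) is $\Delta-\nabla U_N\cdot\nabla$ on $M^N$, where $U_N(x)=NU(L_x)$. It is symmetric in $L^2(e^{-U_N})$. Conjugation by $e^{U_N/2}$ turns it into
$$\Delta-\tfrac14|\nabla U_N|^2+\tfrac12\Delta U_N=\Delta-N\mathcal V(L_x)-\int k_0\,dL_x,\qquad k_0(x)=\tfrac12\operatorname{tr}\nabla_1\nabla_2K(x,x).$$
The Feynman–Kac formula therefore gives
$$Z_Np_N(y)=\mathbb E\exp\Big(-N\mathcal H(\mathbf L)-\int_0^T\!\!\int k_0\,d\mathbf L_t\,dt\Big),\tag{A.1}$$
where $\mathbf L$ is the empirical measure of independent paths with laws $\mathsf W_{y_i}$.

We use Sanov's theorem with prescribed starting points (Dawson and Gärtner, 1987, Theorem 3.5, where the rate is written in dual form). If $L_{y^N}\to\nu$, then $\mathbf L$ satisfies a large deviation principle at speed $N$, with good rate function $\mathrm{KL}(Q|\mathsf W_\nu)$ on $\{Q_0=\nu\}$ and $+\infty$ elsewhere. By Varadhan's lemma,
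$$-\frac1N\log\big(Z_Np_N(y^N)\big)\to J(\nu):=\min_{Q_0=\nu}\big\{\mathrm{KL}(Q|\mathsf W_\nu)+\mathcal H(Q)\big\}.\tag{A.2}$$
Let $\mathcal O(\nu)$ be the nonempty set of minimizers.

**Lemma A.1.** *If $\nu_j\to\nu$ and $Q^j\in\mathcal O(\nu_j)$, then a subsequence of $(Q^j)$ converges to an element of $\mathcal O(\nu)$.*

*Proof.* Since (A.2) holds for every approximating sequence, a diagonal argument shows that $J$ is continuous. We have $\mathrm{KL}(Q^j|\mathsf W_{\nu_j})\le\operatorname{osc}\mathcal H$ and $\mathsf W_{\nu_j}\to\mathsf W_\nu$, so $(Q^j)$ is tight. By joint lower semicontinuity of $\mathrm{KL}$, every limit point has cost at most $J(\nu)$. ∎

#### A.1.2 Structure of the minimizers

For any $Q$, put $\mu_t=Q_t$ and $V_t=\mathcal V'(\mu_t)$, and solve
$$-\partial_tg=\Delta g-Vg,\quad g_T=e^{-G'(\mu_T)-K\mu_T/2};\qquad \partial_tf=\Delta f-Vf,\quad f_0=\mu_0/g_0 .\tag{A.3}$$
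By Feynman–Kac,
$$\chi_Q(y):=\int e^{-\mathcal H'(Q)}d\mathsf W_y=e^{K\mu_0(y)/2}g_0(y).$$

**Lemma A.2.** *Every $Q\in\mathcal O(\nu)$ satisfies*
$$Q=\int\frac{e^{-\mathcal H'(Q)}\,\mathsf W_y}{\chi_Q(y)}\,\nu(dy),\qquad\mu_t=f_tg_t.\tag{A.4}$$
*The map $Q\mapsto(\mu_t)$ is a bijection from $\mathcal O(\nu)$ onto the optimal histories of $\nu$. The corresponding control is $u=2\nabla\log g-\nabla K\mu$.*

*Proof.* Vary $Q$ along segments and use the convexity of entropy. This shows that $Q$ also minimizes $P\mapsto\mathrm{KL}(P|\mathsf W_\nu)+\int\mathcal H'(Q)\,dP$ over $P_0=\nu$. The Gibbs variational principle, applied for each starting point, gives the first formula. Thus $Q$ is the Doob transform with drift $2\nabla\log g$, and its marginals are $f_tg_t$. It is determined by these marginals, because $\mathcal H'(Q)$ is.

Now take any control $u$ and its path $\mu$, and let $P$ be the law of the diffusion with drift $\nabla K\mu+u$ started from $\nu$. Girsanov's theorem and (2.2) give
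$$\mathrm{KL}(P|\mathsf W_\nu)=\frac14\int_0^T\!\!\int|\nabla K\mu+u|^2d\mu\,dt,\qquad\frac d{dt}U(\mu)=-\int\big(\Delta K\mu+|\nabla K\mu|^2+u\cdot\nabla K\mu\big)d\mu .$$
Expanding the square yields
$$\mathrm{KL}(P|\mathsf W_\nu)+\mathcal H(P)=U(\nu)+\ell(\mu_T)+\mathcal A[0,T].$$
Every element of $\mathcal O(\nu)$ arises from a control, so the two problems have the same minimizers. ∎

**Lemma A.3 (Uniform regularity).** *For each $r$ there is $C_r$, independent of $T$ and $Q$, such that $\|\nabla\log g_t\|_{C^r}\le C_r$ on $[0,T]$ and $\|\nabla\log f_t\|_{C^r}\le C_r$ on $[1,T]$.*

*Proof.* The functions $V_t$ and $\log g_T$ are uniformly bounded in every $C^r$. This gives the claim for $g$ when $t\ge T-1$.

The heat kernel at time $1/2$ is bounded above and below. By Feynman–Kac, $\sup g_t\le C\inf g_t$ for $t\le T-1/2$. For $t\le T-1$, parabolic smoothing then gives
$$\|g_t\|_{C^r}\le C_r\sup g_{t+1/2}\le C_r'\inf g_{t+1/2}\le C_r''\inf g_t.$$
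The same argument, run forwards, applies to $f_t$ for $t\ge1$. ∎

Consequently there is a set $\mathcal C\subset\mathcal P^\infty$, compact in $C^\infty$ and independent of $T$ and $\nu$, that contains $\mu_t$ for all optimal histories and all $t\in[1,T]$. We enlarge it to contain all phases and stationary states. The narrow, $L^1$ and $C^\infty$ topologies coincide on $\mathcal C$.

#### A.1.3 Proof of Proposition 3.1

Existence and part 3 follow from Lemmas A.1 and A.2.

*Part 1.* In (A.1), let $x_\cdot$ be the first path and $\mathbf L'$ the empirical measure of the others. Uniformly,
$$N\mathcal H(\mathbf L)=N\mathcal H(\mathbf L')+\mathcal H'(\mathbf L')(x_\cdot)-\int\mathcal H'(\mathbf L')\,d\mathbf L'+O(1/N).$$
Integrating out the first path gives
$$\gamma_N(x|y)\propto\big(1+O(1/N)\big)\int\chi_Q(x)\,\Pi_N(dQ).\tag{A.5}$$
Here $\Pi_N$ is the law of $\mathbf L'$ tilted by $e^{-N\mathcal H+O(1)}$, and it does not depend on $x$. If $L_{y^N}\to\nu$, the large deviation principle shows that $\Pi_N$ concentrates on $\mathcal O(\nu)$. When $\mathcal O(\nu)=\{Q\}$, it follows that $\gamma_N\to\chi_Q/\int\chi_Q\,d\omega$.

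*Part 2, step 1: all minimizers give the same $\chi_Q$ up to a factor.* Let $\nu\in\mathcal P^\infty$ be good, with limit $\gamma$. The functions $\chi_Q$ are bounded above and below, and are equicontinuous by Lemma A.3. By (A.5), the convergence to $\gamma$ is therefore uniform, and $\gamma$ is continuous and positive. Given $\epsilon>0$, goodness provides a neighbourhood $\mathcal N$ of $\nu$ such that $|\log\gamma_N(\cdot|y)-\log\gamma|\le\epsilon$ whenever $L_y\in\mathcal N$ and $N$ is large.

Let $b$ be continuous with $\int b\,d\nu=0$, and put $\nu^s=(1+sb)\nu$ for small $s\in\mathbb R$. Sampling from a maximal coupling gives configurations $y^N$ and $\tilde y^N$ with empirical limits $\nu$ and $\nu^s$ that differ in at most $C|s|N$ coordinates for large $N$. Change these coordinates one at a time. Each change multiplies $p_N$ by a ratio of two values of $\gamma_N$. For small $s$, all the conditioning measures lie in $\mathcal N$. Hence (A.2) gives
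$$\Big|J(\nu^s)-J(\nu)+s\int b\log\gamma\,d\nu\Big|\le2C\epsilon|s|.$$

On the other hand, let $Q\in\mathcal O(\nu)$ and use $(1+sb(x_0))Q$ as a competitor for $\nu^s$. By (A.4),
$$J(\nu^s)\le J(\nu)-s\int b\log\chi_Q\,d\nu+Cs^2 .$$
Taking both signs of $s$ and then $\epsilon\to0$ gives $\int b\log(\chi_Q/\gamma)\,d\nu=0$. Since $\nu$ has full support, $\chi_Q$ is proportional to $\gamma$.

*Step 2: $\chi_Q$ determines $Q$.* Let $(f,g)$ and $(\tilde f,\tilde g)$ come from two minimizers. By step 1, $g_0=c\tilde g_0$ for some $c>0$. Replace the second pair by $(\tilde f/c,c\tilde g)$, which changes neither its product nor its differential equations. Then $Y=(f-\tilde f,g-\tilde g)$ vanishes at $t=0$. It is $C^1$ on $[0,T]$ with values in smooth functions.

Since $\|V-\tilde V\|_\infty\le C\|fg-\tilde f\tilde g\|_1$, we have in $L^2(\omega)^2$
$$Y'=AY+R,\qquad A=\operatorname{diag}(\Delta,-\Delta),\qquad\|R\|\le C\|Y\|.$$
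Suppose $Y(t_1)\ne0$, and let $t_0$ be the last zero of $Y$ before $t_1$. On $(t_0,t_1]$ put $q=\langle AY,Y\rangle/\|Y\|^2$. As $A$ is symmetric,
$$q'=\frac{2\|AY-qY\|^2+2\langle AY-qY,R\rangle}{\|Y\|^2}\ge-\frac{C^2}2 .$$
So $q$ is bounded above on $(t_0,t_1]$, and hence so is $(\log\|Y\|)'\le q+C$. This contradicts $Y(t_0)=0$. Thus $Y\equiv0$ and the two histories agree. ∎

### A.2 Proof for Section 3.2

We derive the adjoint equations and collect three elementary estimates. We then bound the time spent away from the well and deduce decay. From here on, constants do not depend on $T$, on $\nu$, or on the optimal history.

#### A.2.1 Proof of Lemma 3.2

Put $k=K\mu_t$, and define $\phi=\frac12k-\log g$ and $\psi=\frac12k-\log f$. Then (3.5) and the formulas for $u$, $\hat u$ and $\gamma^T$ follow from Lemma A.2, (A.3) and (A.5).

Differentiating $\mathcal V$, and using (2.2), we find
$$V=\tfrac14|\nabla k|^2+\tfrac12\Delta k+\tfrac12\mathcal B_\mu k+\tfrac12\int\Delta_yK(\cdot,y)\,\mu(dy),$$
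$$\partial_tk=\int\Delta_yK(\cdot,y)\,\mu(dy)+\mathcal B_\mu k-2\mathcal B_\mu\phi .$$
Hence $V=\frac14|\nabla k|^2+\frac12\Delta k+\frac12\partial_tk+\mathcal B_\mu\phi$. Substituting $g=e^{k/2-\phi}$ into (A.3) gives the equation for $\phi$. Reversing time exchanges $f$ with $g$ and $u$ with $\hat u$, and gives the equation for $\psi$. ∎

By Lemma A.3 and (3.4), $\nabla\phi$ is bounded on $[0,T]\times M$. Both $\nabla\phi$ and $\nabla\psi$ are bounded and Lipschitz on $[1,T]\times M$, where $\mu$ is bounded below. So for $T\ge2$, $t\in[1,T]$ and $N_t=[t-\frac12,t+\frac12]\cap[1,T]$, there is $c(\delta)>0$ such that
$$[\phi_t]>\delta\ \Rightarrow\ \mathcal A[N_t]\ge c(\delta),\qquad[\psi_t]>\delta\ \Rightarrow\ \hat{\mathcal A}[N_t]\ge c(\delta).\tag{A.6}$$

#### A.2.2 Three elementary estimates

**Lemma A.4.**

1. *In a uniform neighbourhood of a nondegenerate minimizer of $F$, all $\rho,\tilde\rho\in\mathcal P^\infty$ satisfy $\|\rho-\tilde\rho\|_1\le C[F'(\rho)-F'(\tilde\rho)]$. The same holds for $E$.*
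2. *Two solutions of (2.2) on $[0,\Lambda]$, with controls bounded by a fixed constant, satisfy*
$$\sup_t\|\mu_t-\tilde\mu_t\|_1\le C_\Lambda\big(\|\mu_0-\tilde\mu_0\|_1+\|u-\tilde u\|_\infty\big).$$
3. *The linear interpolation of $\rho_0,\rho_1\in\mathcal P^\infty$ in unit time is a controlled path. Its action $\hat{\mathcal A}$ depends continuously on $(\rho_0,\rho_1)$ in $C^\infty$, and vanishes if $\rho_0=\rho_1$ is stationary.*

*Proof.* (1) The Hessian remains coercive in a small uniform ball. Integrating it along the chord gives
$$c\|\rho-\tilde\rho\|_{L^2}^2\le\int\big(F'(\rho)-F'(\tilde\rho)\big)(\rho-\tilde\rho)\,d\omega\le C[F'(\rho)-F'(\tilde\rho)]\,\|\rho-\tilde\rho\|_1 .$$

(2) Put $\eta=\mu-\tilde\mu$. Duhamel's formula and the bound $\|e^{t\Delta}\operatorname{div}X\|_1\le Ct^{-1/2}\|X\|_1$ give
$$\|\eta_t\|_1\le\|\eta_0\|_1+C\int_0^t(t-s)^{-1/2}\big(\|\eta_s\|_1+\|u-\tilde u\|_\infty\big)ds .$$
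Apply the singular Gronwall inequality.

(3) Take $u=\nabla E'(\mu_t)+\mu_t^{-1}\nabla\Delta^{-1}(\rho_0-\rho_1)$. ∎

#### A.2.3 Budget and stability

Assumption 3.3 is in force for the rest of Section A.2.

**Lemma A.5.** *For every $\delta>0$ there is $n(\delta)$ such that, for $T\ge2$, every optimal history satisfies*
$$[\phi_t]+[\psi_t]+\|\mu_t-\bar\mu\|_1\le\delta$$
*outside a union of $n(\delta)$ unit intervals.*

*Proof.* Comparison with $u=0$ gives $\mathcal A[0,T]\le\operatorname{osc}\ell$. Since $E$ is bounded on $\mathcal C$, (3.1) gives $\hat{\mathcal A}[1,T]\le C$. By (A.6), any 1-separated set of times in $[1,T]$ at which $[\phi_t]+[\psi_t]$ exceeds a given level has bounded cardinality. It remains to show that
$$\|\rho-\bar\mu\|_1\le C[E'(\rho)]\qquad(\rho\in\mathcal C),\tag{A.7}$$
because $E'(\mu_t)=-\phi_t-\psi_t$. Near $\bar\mu$ this is Lemma A.4(1). Away from $\bar\mu$, the continuous function $[E'(\rho)]$ has no zero on the compact set $\mathcal C$, so it is bounded below. ∎

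**Lemma A.6.** *There are $\delta,a>0$, depending only on $M$ and $K$, with the following property. Let $\mu_t$ be narrowly continuous, and let $v_t$ be a continuous bounded vector field. Suppose that $\|\mu_t-\bar\mu\|_1+\|v_t\|_\infty\le\delta$ outside $n$ unit intervals. Then the propagator of $\partial_tw=\mathcal L_{\mu_t}w+v_t\cdot\nabla w$ satisfies*
$$[P_{t,s}w]\le C(t-s)^{-1/2}e^{-2a(t-s)}\operatorname{osc}w\qquad(t>s),$$
*where $C$ depends only on $M$, $K$, $n$ and $\|v\|_\infty$.*

*Proof.* The lower-order terms are bounded in supremum norm by $C[w]$. Duhamel's formula, the gradient bounds for $e^{t\Delta}$ and the singular Gronwall inequality give, for $0<t-s\le\tau$,
$$[P_{t,s}w]\le C_\tau\min\big\{[w],\,(t-s)^{-1/2}\operatorname{osc}w\big\}.\tag{A.8}$$

Let $\bar\Delta=\Delta+\nabla\log\bar\mu\cdot\nabla$. On $L^2(\bar\mu)$ modulo constants, identified with the mean-zero functions, let $\mathsf Hw=w-K(w\bar\mu)$. This Hessian is bounded, self-adjoint and coercive. Integration by parts shows that $\mathcal L_{\bar\mu}=\mathsf H\bar\Delta$. Thus $w_t=e^{t\mathcal L_{\bar\mu}}w$ satisfies, by the Poincaré inequality,
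$$\frac d{dt}\langle w_t,\mathsf H^{-1}w_t\rangle=-2\int|\nabla w_t|^2d\bar\mu\le-c\langle w_t,\mathsf H^{-1}w_t\rangle.$$
After integration by parts, $\mathcal B_{\bar\mu}$ is an integral operator with smooth kernel. Parabolic smoothing therefore provides $\tau\ge2$ such that $[e^{\tau\mathcal L_{\bar\mu}}w]\le\frac14[w]$.

Next, note that
$$\|(\mathcal L_\mu-\mathcal L_{\tilde\mu})w\|_\infty\le C\|\mu-\tilde\mu\|_1[w].\tag{A.9}$$
Take $\delta\le1$, and consider a window of length $\tau$ that avoids the exceptional intervals. Duhamel's formula around $\mathcal L_{\bar\mu}$, with (A.8) and (A.9), gives
$$[P_{s+\tau,s}w]\le(\tfrac14+C\delta)[w],\qquad C=C(M,K).$$
Choose $\delta$ so that this factor is at most $\frac12$.

For $t-s\le1$ the lemma is (A.8). Otherwise use (A.8) on $[s,s+1]$ and divide $[s+1,t]$ into windows of length $\tau$ and a remainder. At most $2n$ windows meet the exceptional intervals. These windows and the remainder contribute a bounded factor by (A.8). Hence $[P_{t,s}w]\le C2^{-(t-s)/\tau}\operatorname{osc}w$, and any $a$ with $0<2a<\tau^{-1}\log2$ works. ∎

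#### A.2.4 Proof of Proposition 3.4

Regard (3.4) as linear equations with $v=-\nabla\phi$ and $v=-\nabla\psi$. By Lemma A.5, we may apply Lemma A.6 to $\phi$ backwards from time $T$, and to $\psi$ forwards from time $1$. Together with the a priori bounds near these two times, this gives both decay estimates. The bound on $\mu_t-\bar\mu$ follows from (A.7) for $t\ge1$ and is trivial for $t<1$.

Fix a phase $\alpha$. Since $t\mapsto S_{T-t}\alpha$ is an optimal history for every $T$, we have $S_t\alpha\in\mathcal C$ and $S_t\alpha\to\bar\mu$ as $t\to\infty$.

Given any optimal history, build a competitor as follows. Keep the history on $[0,T/2]$, interpolate in unit time to $S_{T/2-1}\alpha$, and then follow $S_{T-t}\alpha$. Both ends of the interpolation tend to $\bar\mu$ in $\mathcal C$. By Lemma A.4(3), the competitor has $\hat{\mathcal A}[T/2,T]=o(1)$. Optimality and (3.2) with $s=T/2$ now give
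$$F(\mu_T)\le\min F+o(1),$$
uniformly over histories. Compactness of $\mathcal C$ proves the last claim. ∎

### A.3 Proof for Section 3.3

#### A.3.1 Proof of Theorem 3.5(1)

Let $(\mu,\phi,\psi)$ and $(\tilde\mu,\tilde\phi,\tilde\psi)$ be optimal histories of the same $\nu\in\mathcal P$. Put
$$D=\sup_{0\le t\le T}\|\mu_t-\tilde\mu_t\|_1,\qquad w=\phi-\tilde\phi,\qquad z=\psi-\tilde\psi .$$

*Step 1: the adjoint differences.* By (3.4),
$$-\partial_tw=\mathcal L_\mu w-\nabla(\phi+\tilde\phi)\cdot\nabla w+(\mathcal L_\mu-\mathcal L_{\tilde\mu})\tilde\phi .$$
By (3.5), $\operatorname{osc}w_T\le CD$. By (A.9) and Proposition 3.4, the source term is at most $CDe^{-2a(T-t)}$. Lemma A.5, applied to both histories, allows us to use Lemma A.6. Duhamel's formula gives
$$[w_t]\le CD\big((T-t)^{-1/2}+(T-t)^{1/2}\big)e^{-2a(T-t)}\le CDe^{-a(T-t)}\qquad(0\le t\le T-1).\tag{A.10}$$

In particular, $\operatorname{osc}\log(g_0/\tilde g_0)=\operatorname{osc}w_0\le CD$. The functions $f$ and $\tilde f$ start from $\nu/g_0$ and $\nu/\tilde g_0$, and their potentials differ by at most $CD$. Feynman–Kac gives $\operatorname{osc}\log(f_1/\tilde f_1)\le CD$, however singular $\nu$ may be. Hence $\operatorname{osc}z_1\le CD$. The argument for (A.10), run forwards from time $1$, yields
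$$[z_t]\le CDe^{-at}\qquad(2\le t\le T).\tag{A.11}$$

*Step 2: the plateau.* Take $\Lambda\ge2$ and $T>2\Lambda$. If $\Lambda$ is large, Proposition 3.4 places both histories in the neighbourhood of $\bar\mu$ from Lemma A.4(1) throughout $[\Lambda,T-\Lambda]$. On this interval, (3.5) gives
$$\|\mu_t-\tilde\mu_t\|_1\le C([w_t]+[z_t])\le Ce^{-a\Lambda}D .$$
Fix $\Lambda$, independently of $T$, so that the right side is at most $D/2$.

*Step 3: the two boundary layers.* The histories agree at $t=0$. Lemma A.4(2) and (A.10) give
$$\sup_{[0,\Lambda]}\|\mu_t-\tilde\mu_t\|_1\le C_\Lambda e^{-aT}D .$$
For large $T$, Proposition 3.4 places $\mu_T$ and $\tilde\mu_T$ near the unique phase. Lemma A.4(1), (3.5) and (A.11) give
$$\|\mu_T-\tilde\mu_T\|_1\le C[z_T]\le Ce^{-aT}D.$$
The reversed paths solve (2.2) with controls $-2\nabla\psi$ and $-2\nabla\tilde\psi$. Applying Lemma A.4(2) to them gives
$$\sup_{[T-\Lambda,T]}\|\mu_t-\tilde\mu_t\|_1\le C_\Lambda e^{-aT}D .$$

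Thus $D\le D/2$ once $T$ exceeds a threshold independent of $\nu$, and so $D=0$. By Proposition 3.1(1), every $\nu$ is good. The formula for $\gamma^T$ follows from Lemma 3.2 and $[\phi_0]\le Ce^{-2aT}$. ∎

#### A.3.2 Proof of Theorem 3.5(2)

Suppose the system is Gibbs at time $T$. By Proposition 3.1, $r_T(\nu)=\mu^\nu_T$ is well defined and continuous on the convex set $\mathcal P^\infty$. By the remark after (3.3), $r_T(S_T\alpha)=\alpha$ for every $\alpha\in\mathcal Z$. By Proposition 3.4, the image of $r_T$ lies in any prescribed neighbourhood of $\mathcal Z$ once $T$ is large.

If the compact set $\mathcal Z$ is disconnected, take as the neighbourhood a union of two disjoint open sets that both meet $\mathcal Z$. The image of $r_T$ is connected and contains $\mathcal Z$, which is a contradiction.

If $\mathcal Z$ is a closed manifold, it is an absolute neighbourhood retract. Take a neighbourhood with a retraction $\pi$ onto $\mathcal Z$. Then
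$$(\alpha,s)\mapsto\pi\big(r_T((1-s)S_T\alpha+s\omega)\big)$$
is a homotopy from the identity of $\mathcal Z$ to a constant. This is impossible, because a closed manifold of positive dimension has nonzero top homology modulo 2. ∎

#### A.3.3 Proof of Theorem 3.6

Let $\bar\mu$ be the nondegenerate minimizer of $E$, and let $\mu^\star$ be another stationary state.

*Step 1: a barrier around $\bar\mu$.* Narrow convergence of stationary states implies uniform convergence, so $\bar\mu$ is isolated among them by Lemma A.4(1). In a metric for the narrow topology, choose a closed ball around $\bar\mu$ that contains no other stationary state. By lower semicontinuity and compactness, $E\ge E(\bar\mu)+b$ on its boundary sphere for some $b>0$. Pinsker's inequality gives
$$E(\rho)-E(\bar\mu)=\mathrm{KL}(\rho|\bar\mu)-\tfrac12\iint K\,d(\rho-\bar\mu)^{\otimes2}\le(1+\|K\|_\infty)\,\mathrm{KL}(\rho|\bar\mu).$$
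Choose $\delta>0$ such that $(2+\|K\|_\infty)\delta<b$ and $\{\mathrm{KL}(\cdot|\bar\mu)\le\delta\}$ lies in the open ball.

*Step 2: the Hamiltonian.* Let $\Sigma$ be the segment from $\bar\mu$ to $\mu^\star$. By Lemma A.4(3), there is $B>\delta$ that exceeds the action $\hat{\mathcal A}$ of the unit-time interpolation from each $\nu\in\Sigma$ to $\bar\mu$.

Put $\xi(\rho)=\int\log(\mu^\star/\bar\mu)\,d\rho$, so that $\xi(\bar\mu)<0<\xi(\mu^\star)$. Choose a smooth function $\theta$ such that:

- $\theta\ge0$ on $(-\infty,0]$, and $\theta=0$ near $\xi(\bar\mu)$;
- $\theta(0)=B$;
- $\theta(s)\ge\delta-s$ for $s\ge0$, with equality at $s=\xi(\mu^\star)$.

Set $G(\rho)=-\int\log\bar\mu\,d\rho+\theta(\xi(\rho))$. Then $F=\mathrm{KL}(\cdot|\bar\mu)+\theta\circ\xi$, and
$$F\ge\mathrm{KL}(\cdot|\bar\mu)\ \text{ on }\{\xi\le0\},\qquad F\ge\delta+\mathrm{KL}(\cdot|\mu^\star)\ \text{ on }\{\xi\ge0\},\qquad F\ge B\ \text{ on }\{\xi=0\}.$$
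So $\bar\mu$ is the only phase and it is nondegenerate. Also $\min F=0$ and $F(\mu^\star)=\delta$.

*Step 3: a jump of the history.* Let $T\ge1$, and use the cost $I$ from (3.3). For $\nu\in\Sigma$, interpolating to $\bar\mu$ and staying there costs less than $B$. So no optimal history of $\nu$ has $\xi(\mu_T)=0$.

For $\nu=\bar\mu$ the minimal cost is zero. Hence $\mu_T=\bar\mu$ and $\xi(\mu_T)<0$.

For $\nu=\mu^\star$ the constant path costs $\delta$. Suppose an optimal history had $\xi(\mu_T)<0$. Then $\mathrm{KL}(\mu_T|\bar\mu)\le\delta$ and $\hat{\mathcal A}[0,T]\le\delta$. By (3.1), for all $t$,
$$E(\mu_t)\le E(\mu_T)+\delta<E(\bar\mu)+b.$$
But the path starts outside the ball and ends inside it, so it must cross the boundary sphere. This contradiction shows that $\xi(\mu_T)>0$.

If every $\nu\in\Sigma$ were good, Proposition 3.1 would make $\nu\mapsto\xi(\mu_T^\nu)$ continuous on $\Sigma$. It would then change sign without vanishing, which is impossible. ∎

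### A.4 Proof for Section 4

Let $c(\kappa)$ be the length of the mean of the density proportional to $e^{\kappa\langle e,x\rangle}$, where $e\in\mathbb S^{d-1}$. We use two results of Frouvelle and Liu (2012), whose noise parameter is $1/\beta$.

- The ratio $c(\kappa)/\kappa$ decreases from $1/d$ to $0$ on $(0,\infty)$.
- Let $\beta>d$, and let $\nu_e\propto e^{\kappa\langle e,x\rangle}$, where $\kappa>0$ solves $\kappa=\beta c(\kappa)$. If $\alpha$ is a smooth probability density with $m(\alpha)\ne0$, then $S_t\alpha$ converges in every Sobolev norm to some $\nu_{e_0}$.

*The initial phase.* Any phase $\alpha$ is proportional to $e^{\langle\beta_0m(\alpha)+h,x\rangle}$, so $m(\alpha)\ne0$. Comparing $\alpha$ with its rotations shows that $m(\alpha)$ is a positive multiple of $h$. The concentration parameter of $\alpha$ therefore solves
$$1=\beta_0\,c(\kappa)/\kappa+|h|/\kappa,$$
which has exactly one positive solution. The covariance matrix of $\alpha$ has eigenvalues $c(\kappa)/\kappa$ and $c'(\kappa)\le c(\kappa)/\kappa$. Since $\beta_0c(\kappa)/\kappa<1$, the phase is unique and nondegenerate.

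*Part 1.* For $\beta<d$, the equation $\kappa=\beta c(\kappa)$ forces $\kappa=0$. Thus $\omega$ is the only stationary state, and its Hessian is at least $1-\beta/d$. Apply Theorem 3.5(1).

*Part 2.* For $\beta>d$ the uniform state is not a minimizer of $E$. So the global minimizers are the $\nu_e$, and $E(\nu_e)<E(\omega)=0$. Note also that
$$E(\rho)<0\ \Longrightarrow\ m(\rho)\ne0,\tag{A.12}$$
because $E=\mathrm{Ent}\ge0$ when $m=0$.

We first show that the minimal cost $I$ of $\nu_e$ tends to zero as $T\to\infty$, uniformly in $e$. In physical time, follow $S_t\alpha$ for a time $T/2$, and interpolate to $\nu_{e_0}$ in unit time. Then rotate from $e_0$ to $e$ along a great circle at constant speed. The first part costs nothing, and the second costs $o(1)$ by Lemma A.4(3). During the rotation $\nabla E'=0$ and the velocity is $O(1/T)$, so this part costs $O(1/T)$.

Hence, uniformly over optimal histories of the $\nu_e$, we have $F(\mu_T)\to\min F$ and $\hat{\mathcal A}[0,T]\to0$. The first limit gives $\mu_T\to\alpha$ in $\mathcal C$. The second gives $\sup_{[1,T]}[\psi_t]\to0$ by (A.6). Neither $\mathcal C$ nor (A.6) relies on Assumption 3.3.

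Fix $t_0$ with $E(S_{t_0}\alpha)<0$. Lemma A.4(2), applied to the reversed history, gives $\mu_{T-t_0}\to S_{t_0}\alpha$ in $L^1$, and hence in $\mathcal C$. For large $T$, (3.1) then yields
$$E(\mu_t)\le E(\mu_{T-t_0})+\hat{\mathcal A}[0,T]<0\qquad(0\le t\le T-t_0).$$

Suppose every $\nu_e$ were good at such a time $T$. By Proposition 3.1 and (A.12), the map
$$(e,t)\mapsto\frac{m(\mu^{\nu_e}_t)}{|m(\mu^{\nu_e}_t)|}$$
would be continuous on $\mathbb S^{d-1}\times[0,T-t_0]$. At $t=0$ it is the identity. At $t=T-t_0$, for large $T$, its image lies in the open hemisphere centred at the direction of $m(S_{t_0}\alpha)$. The identity of $\mathbb S^{d-1}$ would thus be null-homotopic, which is false. So some $\nu_e$ is bad. ∎
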